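\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cond}{\operatorname{cond}}

\title{One Change of Coordinates Prescribes the Erasure Curves\\ of Many Concepts at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If one concept survives iterative erasure longer than another, in the same
representation and under the same procedure, what has been learned about the two
concepts? Jin et al.\ showed by example that a single erasure count depends on the
coordinates. This leaves open whether comparisons between concepts, or the shapes
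of their erasure curves, are more robust.

We determine exactly when they are arbitrary. Fix any $d$-dimensional features
with nonsingular covariance and any $m$ scalar concepts, probed by least squares.
Assign to each concept a curve that starts at its intact score, decreases through
at most $k\geq1$ further positive values, and then vanishes. Every such assignment
is produced exactly by one invertible reparameterization if and only if the intact
probes are linearly independent and $m+k\leq d$. Thus $k$ spare dimensions control
$mk$ scores.

The construction and the obstruction both extend to strictly convex probe risks,
with no assumption on the data distribution. Arbitrary scores can be inserted into
any family of runs with independent probes, so each stopping time can be delayed
separately. For least squares we also treat full-QR removal and bound the
distortion required. For well-conditioned concept families with
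$m+k\leq d/2$, a map of condition number $O(k)$ on whitened features assigns
arbitrary counts up to $k+1$, and this order is optimal.
\end{abstract}

\section{Introduction}

Iterative null-space projection (INLP) fits a linear probe, projects its direction
away, and repeats \cite{inlp}. The successive probe scores form an \emph{erasure
curve}, and the time at which the curve falls below a threshold is often reported
as the dimension of the concept. Such numbers are usually read comparatively. A
study of video world models, for example, reports about 20 directions for physical
plausibility and 40--50 for motion direction, with the latter rising to 80 in late
layers \cite{joseph}.

Jin, Dong, Li, and Chou \cite{jin} asked what these counts can identify. They gave
a Gaussian concept in the plane whose count changes from one to two under a shear,
a multivariate analogue, and experiments in which curves move under anisotropic
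maps. Their examples refute the reading of a count as an intrinsic dimension. They
leave a natural defense of the method. All concepts in a representation are
measured in the same coordinates, so coordinate effects might be common to them
and cancel in a comparison. A whole curve might also retain information that its
stopping time loses.

To evaluate this defense one must know the entire range of possible outcomes. We
therefore ask: \emph{for fixed data and fixed concepts, which tables of erasure
curves can a single change of coordinates produce?} For least-squares probes and
$m$ linearly independent concepts, the answer is every table with at most $d-m$
steps. Constraints that hold in all coordinates do exist, and they begin at step
$d-m+1$.

The threshold is additive. Giving each concept a private block of coordinates
would use $m(k+1)$ dimensions, which for $d=1024$ and $k=100$ allows ten concepts.
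Our theorem allows 924, with any nonsingular correlation matrix. Its mechanism is
that one direction of very large metric weight can make every run spend one extra
step. A small tilt of that direction sets the score of the extra step separately
for each concept.

We prove the following.
\begin{enumerate}
\item For arbitrary strictly convex risks, one metric inserts prescribed scores
into many erasure runs at once, using one spare dimension per round of insertions
(Theorem~\ref{thm:insert}).
\item In every metric, all concepts that retain nearly their full score for $k$
steps have probes near one common subspace of codimension $k$. This makes the
threshold $m+k\leq d$ sharp (Theorem~\ref{thm:obstruction} and
Corollary~\ref{cor:threshold}).
\item For least squares, we characterize when all complete curves can be assigned
jointly, and we extend the construction to full-QR removal
(Theorem~\ref{thm:ls} and Corollary~\ref{cor:qr}).
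\item Arbitrary counts can be assigned with distortion linear in the largest
count (Theorem~\ref{thm:distortion}). In typical dimensions the resulting
anisotropy is comparable to that reported for real visual features.
\end{enumerate}

\section{Related Work}

\paragraph{Erasure and direction counts.}
Ravfogel et al.\ \cite{rlace} showed that INLP can be suboptimal for linear
regression. Mean Projection and LEACE remove linear access to a binary concept
with one direction \cite{mp,leace}. Jin et al.\ \cite{jin} turned the gap between
these ranks and the INLP count into a non-identification result, and proved that
the run is equivariant when its metric and probe are transported. We use their
cumulative procedure and their description of coordinates by a metric on
coefficients. Their shear, which mixes a nuisance coordinate into a concept
coordinate, is the starting point of our insertion step.

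\paragraph{Reparameterization.}
Many learned representations are identified only up to invertible linear maps
\cite{roeder}. Function-preserving reparameterizations have been used to question
sharpness measures \cite{dinh} and component counts from parallel analysis
\cite{karasan}. We apply the same test, and describe the set of outcomes it can
produce.

\paragraph{Prescribed convergence curves.}
Least-squares erasure is a form of the minimal residual iteration \cite{minres};
see Proposition~\ref{prop:krylov}. The idea of prescribing a whole curve comes
from that literature, notably Greenbaum, Pt\'ak, and Strako\v{s} for GMRES
\cite{gps}. For symmetric matrices see \cite{hs,meurant}; the case of one concept
with squared loss should be regarded as classical. Matalon and Spillane
\cite{matalon} realize any curve of the appropriate length for a fixed linear
system by choosing the inner product, and several curves by choosing several inner
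products. Kub\'inov\'a and Soodhalter \cite{block} treat block GMRES, where the
right-hand sides share one search space. Here many separate runs must share one
positive-definite matrix. For a nonquadratic risk there is also no Krylov
description to use.

\begin{table}[t]
\caption{Relation to the closest results.}
\centering
\small
\begin{tabular}{@{}p{0.2\textwidth}p{0.36\textwidth}p{0.36\textwidth}@{}}
\toprule
Work & Setting & Conclusion \\
\midrule
Jin et al.\ \cite{jin} & One constructed Gaussian concept, squared loss & Count one or two \\
Matalon--Spillane \cite{matalon} & Any linear system, one right-hand side & Any curve, with one metric per curve \\
This paper & Any data, $m$ independent concepts, squared loss & All $k$-step curves in one metric exactly when $m+k\leq d$ \\
 & Any strictly convex risks & Arbitrary insertions into runs with independent probes \\
\bottomrule
\end{tabular}
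\end{table}

\section{Erasure Curves and Joint Realization}

\subsection{Tasks, Runs, and Metrics}

Features $X$ are row vectors in $\R^d$ and coefficients are columns. A \emph{task}
is a strictly convex function $f:\R^d\to\R$ with $f(0)=0$ and $f(w)\to\infty$ as
$\|w\|\to\infty$, whose minimizer is nonzero. It represents the risk of the score
$Xw$, with the intercept optimized, minus the risk of the best constant. The risk
may be empirical or population. Examples are least squares with nonsingular
covariance, logistic regression on full-rank data with overlapping classes, and
logistic or hinge loss plus a fixed positive-definite quadratic penalty. Different
tasks may use different labels, losses, samples, or layers.

For a subspace $V$, let $w(V)$ be the minimizer of $f$ on $V$ and let
$g(V)=-f(w(V))\geq0$ be its \emph{score}. A \emph{metric} is a symmetric matrix
$G\succ0$. The \emph{run} from $V_0$ is
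\begin{equation}
 w_j=w(V_j),\qquad g_j=g(V_j),\qquad V_{j+1}=V_j\cap(Gw_j)^\perp .
 \label{eq:run}
\end{equation}
Orthogonal complements are Euclidean, and $V_0=\R^d$ unless stated otherwise. The
probes $w_j$ are mutually $G$-orthogonal. If $w_j\neq0$, then $w_j\notin V_{j+1}$,
so the scores decrease strictly until they reach zero. For several tasks we write
$w_{i,j}(G)$ and $g_{i,j}(G)$. The \emph{intact} probe $w_{i,0}$ and score
$g_{i,0}$ do not depend on $G$.

This is the scalar cumulative procedure of \cite{jin}. Its edit $T_j$ is the
$G$-orthogonal projector onto $V_j$, so the linear scores available from $XT_j$
are the scores $Xw$ with $w\in V_j$. A penalty included in $f$ is charged to this
residualized coefficient $w$. Under $Z=XA$, the coefficient $w$ becomes $A^{-1}w$.
Euclidean erasure of $Z$ is therefore the run with
\[
 G=(AA^\top)^{-1}.
\]
Every metric arises in this way, so finding coordinates amounts to finding $G$.

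\begin{proposition}[Continuity of runs]
\label{prop:cont}
For each $j$, the pair $(w_j,g_j)$ is continuous in $(V_0,G)$, where $V_0$ ranges
over subspaces of a fixed dimension. If a penalty $w^\top Pw$ with $P\succeq0$ is
added to $f$, the pair is continuous in $(V_0,G,P)$.
\end{proposition}
\begin{proof}
Take a convergent sequence of parameters. All probes lie in the compact set
$\{f\leq0\}$. If the subspaces $V_j$ converge, every limit point of the probes
$w_j$ minimizes the limiting objective on the limiting subspace. By uniqueness,
$w_j$ and $g_j$ converge. If the limiting $w_j$ is nonzero, the functional defined
by $Gw_j$ is nonzero on $V_j$, so $V_{j+1}$ converges too. If it is zero, every
limit point of a later probe lies in the limiting $V_j$ and has objective at most
zero. It therefore equals zero, as does the corresponding probe of the limiting
run.
\end{proof}

The next proposition shows that tilting a constraint produces any intermediate
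score.

\begin{proposition}[Tilting one constraint]
\label{prop:tilt}
Let $U$ be a subspace, let $w_*=w(U)$, and let $e\in U$ be a unit vector orthogonal
to $w_*$. On the set of pairs $(y,x)\in\R^d\times\R$ satisfying
\[
 y^\top w_*>0,\qquad g(U\cap y^\perp\cap e^\perp)<x<g(U),
\]
there is a continuous function $\alpha=\alpha(y,x)$ such that
$g\bigl(U\cap(y+\alpha e)^\perp\bigr)=x$.
\end{proposition}
\begin{proof}
The set $C=\{w\in U:f(w)\leq-x\}$ is compact and convex, and $w_*$ is interior to
it relative to $U$. Put
\[
 \varphi(\alpha)=\min_{w\in C}\,(y+\alpha e)^\top w .
\]
This function is concave in $\alpha$ and tends to $-\infty$ as
$\alpha\to\pm\infty$. It is jointly continuous in $(\alpha,y,x)$, because it is
convex in $x<g(U)$ and locally uniformly Lipschitz in $(\alpha,y)$.

The convex set $C\cap e^\perp$ contains $w_*$ and misses $y^\perp$, so $y^\top w>0$
on it. Hence the compact convex planar set $\{(e^\top w,y^\top w):w\in C\}$ misses
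the ray $\{0\}\times(-\infty,0]$. Strict separation gives numbers $a,b$ with
$a\,e^\top w+b\,y^\top w>0$ on $C$. Evaluating at $w_*$ shows that $b>0$, so
$\varphi(a/b)>0$.

It follows that $\varphi$ has exactly two zeros and changes sign at each. The
smaller zero $\alpha$ is therefore continuous in $(y,x)$. The hyperplane
$U\cap(y+\alpha e)^\perp$ supports $C$. It contains a point with $f\leq-x$ and no
point with $f<-x$, so its score is $x$.
\end{proof}

\subsection{One Metric Inserts Scores into Every Run}

Fix tasks $f_1,\ldots,f_m$ and a reference metric $G^\circ$, such as the native
metric or the covariance. A superscript $\circ$ marks the reference runs.

\begin{theorem}[Simultaneous insertion]
\label{thm:insert}
Choose horizons $L_i\geq1$ such that the probes $w^\circ_{i,j}$, for
$1\leq i\leq m$ and $0\leq j<L_i$, are linearly independent. Suppose that
$\sum_iL_i+k\leq d$. For each $i$, insert any $n_i\leq k$ numbers between the terms
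of $g^\circ_{i,0}>\cdots>g^\circ_{i,L_i}$ to form a strictly decreasing list
\[
 g^\circ_{i,0}=\gamma_{i,0}>\gamma_{i,1}>\cdots>\gamma_{i,L_i+n_i}=g^\circ_{i,L_i}.
\]
For every $\eta>0$ there is one metric $G$ such that, for all $i$:
\begin{enumerate}
\item[(a)] if $\gamma_{i,j}$ was inserted, then $g_{i,j}(G)=\gamma_{i,j}$;
\item[(b)] if $\gamma_{i,j}=g^\circ_{i,p}$ with $p<L_i$, then
$\|w_{i,j}(G)-w^\circ_{i,p}\|<\eta$ and $|g_{i,j}(G)-\gamma_{i,j}|<\eta$;
\item[(c)] $g_{i,L_i+n_i}(G)<g^\circ_{i,L_i}+\eta$.
\end{enumerate}
In a basis where $G^\circ=I$, one may take $G=I+\sum_{l=1}^kt_la_la_l^\top$ with
$t_l>0$. The vectors $a_l$ are mutually orthogonal and linearly independent modulo
the span of the reference probes above, and at least $k-n_i$ of them are
orthogonal to $w_{i,0}$.
\end{theorem}
\begin{proof}
Change basis so that $G^\circ=I$, and let $W$ be the span of the listed reference
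probes. Choose orthonormal vectors $e_1,\ldots,e_k$ orthogonal to $W$. Put
$E_l=\{e_{l+1},\ldots,e_k\}^\perp$, so that
$W\subseteq E_0\subset\cdots\subset E_k=\R^d$.

There are $k$ stages. Task $i$ is \emph{active} at stages $k-n_i+1,\ldots,k$, where
it receives its inserted values in increasing order. A value is in \emph{gap $p$}
if it lies between $g^\circ_{i,p+1}$ and $g^\circ_{i,p}$. To obtain exact equality
in (a), we let the inserted values vary. Let $x^*$ be the vector of all of them,
and let $Q$ be a closed cube centered at $x^*$, small enough that every $x\in Q$
gives strictly decreasing lists in the same order. The \emph{stage-$l$ list} of a
task consists of its reference scores and the entries of $x$ that it has received
by stage $l$.

We claim that for each $l$ and each $\varepsilon>0$ there are numbers
$t_1,\ldots,t_l>0$ and continuous maps $a_1,\ldots,a_l:Q\to\R^d$ with the following
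properties throughout $Q$.
\begin{enumerate}
\item[(i)] $a_s\in e_s+E_{s-1}$, and the $a_s$ are mutually orthogonal.
\item[(ii)] For $j<L_i$, we have $a_s^\top w^\circ_{i,j}=0$ unless task $i$
receives a value in gap $j$ at stage $s$.
\item[(iii)] The \emph{stage-$l$ runs}, which start from $E_l$ and use
$G_l=I+\sum_{s\leq l}t_sa_sa_s^\top$, satisfy (a)--(c) for the stage-$l$ lists,
with an error below $\varepsilon$ allowed in all three.
\end{enumerate}
If task $i$ has not yet been active, (ii) gives $G_lw^\circ_{i,j}=w^\circ_{i,j}$
for $j<L_i$. Each of these probes lies in $E_l$ and minimizes $f_i$ on
$V^\circ_{i,j}$. By induction on $j$, the run has subspaces
$E_l\cap V^\circ_{i,j}$ for $j\leq L_i$ and probes $w^\circ_{i,j}$ for $j<L_i$. So
(iii) holds for such a task. In particular, the claim holds for $l=0$. Now assume
it for $l-1$, with a tolerance as small as needed.

\emph{Choosing a tilt for each task.} Consider an active task $i$, which receives
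the value $x_{i,l}$ in gap $p=p(i)$. Its earlier values are smaller, so they lie in
gaps numbered at least $p$. By (ii) and the argument just given, its stage-$(l-1)$
run begins with $w^\circ_{i,0},\ldots,w^\circ_{i,p}$. Put
\[
 U=E_l\cap V^\circ_{i,p},\qquad y=G_{l-1}w^\circ_{i,p}.
\]
Then $w(U)=w^\circ_{i,p}$, $e_l\in U$, and $y^\top w^\circ_{i,p}>0$. The subspace
of that run at index $p+1$ is
\[
 V'=U\cap e_l^\perp\cap y^\perp .
\]
Entry $p+1$ of the stage-$(l-1)$ list is below $x_{i,l}$ by a margin uniform on
$Q$. For a small enough tolerance, (iii) therefore gives $g(V')<x_{i,l}<g(U)$.
Proposition~\ref{prop:tilt} provides $\alpha_i$, continuous on $Q$, such that
\[
 H=U\cap(y+\alpha_ie_l)^\perp\qquad\text{has score}\qquad g(H)=x_{i,l}.
\]

\emph{Realizing all tilts with one vector.} By (i), the reference probes together
with $a_1,\ldots,a_{l-1}$ are linearly independent vectors of $E_{l-1}$. Let $v$ be
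the unique vector in their span that satisfies
$v^\top w^\circ_{i,p(i)}=\alpha_i$ for every active $i$ and is orthogonal to all
the other vectors of this family. It is continuous on $Q$. For $t>0$, set
\[
 a_l=e_l+v/t,\qquad G_l=G_{l-1}+t\,a_la_l^\top .
\]
Properties (i) and (ii) hold for every $t$.

\emph{The run as $t\to\infty$.} Return to an active task. By (ii), its stage-$l$
run also begins with $w^\circ_{i,0},\ldots,w^\circ_{i,p}$, and $V_p=U$. Since
\[
 G_lw^\circ_{i,p}=y+\alpha_ia_l\longrightarrow y+\alpha_ie_l ,
\]
we have $V_{p+1}\to H$. The probe $z_t=w(V_{p+1})$ tends to $z=w(H)$, and its score
tends to $x_{i,l}$. This is the inserted step.

We have $H\cap e_l^\perp=V'$ and $g(V')<g(H)$, so $e_l^\top z\neq0$. Moreover,
\[
 t^{-1}G_lz_t=t^{-1}G_{l-1}z_t+(a_l^\top z_t)a_l\longrightarrow(e_l^\top z)e_l .
\]
Hence $V_{p+2}\to H\cap e_l^\perp=V'$. In the limit, the inserted step erases the
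new direction and returns the run to its previous course.

It remains to check that the large term in $G_l$ has no later effect. Put
$u_t=G_{l-1}z_t/(a_l^\top z_t)$, which stays bounded. For $w\in V_{p+2}$, the
constraint $w^\top G_lz_t=0$ reads $a_l^\top w=-u_t^\top w/t$. Consequently,
\[
 w^\top G_lw'=w^\top\bigl(G_{l-1}+t^{-1}u_tu_t^\top\bigr)w'
 \qquad\text{for all }w,w'\in V_{p+2}.
\]
The rest of the run uses the metric only on $V_{p+2}$. By
Proposition~\ref{prop:cont}, its probes and scores from index $p+2$ onward converge
to those of the stage-$(l-1)$ run from index $p+1$ onward.

All these limits remain valid when $x$ moves along a convergent sequence in $Q$ as
$t\to\infty$, and they are continuous in $x$. By compactness the convergence is
uniform on $Q$. A sufficiently large $t_l=t$ gives (iii) and proves the claim.

\emph{Exact scores.} Apply the claim with $l=k$ and with $\varepsilon$ below both
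$\eta$ and half the side of $Q$. Let $\Phi(x)$ be the vector of scores that
$G_k(x)$ produces at the inserted positions. It is continuous by
Proposition~\ref{prop:cont}, and $\|\Phi(x)-x\|_\infty<\varepsilon$. Thus
$x\mapsto x^*+x-\Phi(x)$ maps $Q$ into itself. By Brouwer's theorem it has a fixed
point $x$, at which $\Phi(x)=x^*$. Take $G=G_k(x)$. The final assertions of the
theorem follow from (i) and (ii).
\end{proof}

\subsection{The Dimension Threshold Is Sharp}

With all $L_i=1$, Theorem~\ref{thm:insert} uses $m+k$ dimensions. We now show that
no construction can use fewer. For $0<\gamma\leq g_{i,0}$, let
\[
 \delta_i(\gamma)=\max\{\|w-w_{i,0}\|:f_i(w)\leq-\gamma\}.
\]
This radius does not depend on the metric. By compactness and uniqueness of the
minimizer, it tends to zero as $\gamma\uparrow g_{i,0}$.

\begin{theorem}[Persistent concepts share a subspace]
\label{thm:obstruction}
Let $G$ be any metric, let $1\leq k<d$, and let $F$ be spanned by orthonormal
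eigenvectors for its $d-k$ smallest eigenvalues. If $g_{i,k}(G)\geq\gamma_i>0$, then
\[
 \operatorname{dist}(w_{i,0},F)\leq2\delta_i(\gamma_i).
\]
If this hypothesis holds for all $m$ tasks and $m+k>d$, then
\begin{equation}
 \min_{\|\xi\|=1}\Bigl\|\sum_i\xi_iw_{i,0}\Bigr\|^2\leq4\sum_i\delta_i(\gamma_i)^2 .
 \label{eq:obstruction}
\end{equation}
\end{theorem}
\begin{proof}
Drop the index $i$ and write $\delta=\delta_i(\gamma_i)$. The probes
$w_0,\ldots,w_k$ are nonzero, are $G$-orthogonal, and lie within $\delta$ of $w_0$.
Put
\[
 N_j=w_j^\top Gw_j,\qquad \tau=\Bigl(\sum_{j=0}^kN_j^{-1}\Bigr)^{-1},\qquad
 z=\tau\sum_{j=0}^kw_j/N_j .
\]
Then $z$ is a convex combination of the probes, so $\|z-w_0\|\leq\delta$. Also
$z^\top Gz=\tau$.

The vectors $u=\sum_j\beta_jw_j$ with $\sum_j\beta_j=0$ form a space of dimension
$k$. For each of them, Cauchy--Schwarz gives
\[
 \|u\|^2=\Bigl\|\sum_j\beta_j(w_j-w_0)\Bigr\|^2
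 \leq\delta^2\Bigl(\sum_j|\beta_j|\Bigr)^2
 \leq\frac{\delta^2}{\tau}\sum_j\beta_j^2N_j=\frac{\delta^2}{\tau}\,u^\top Gu .
\]
By the Courant--Fischer theorem, the $k$ largest eigenvalues of $G$ are at least
$\tau/\delta^2$. Hence
$\tau=z^\top Gz\geq(\tau/\delta^2)\operatorname{dist}(z,F)^2$, and the first
assertion follows from the triangle inequality.

If $m>d-k$, there is a unit vector $\xi$ with $\sum_i\xi_iw_{i,0}$ orthogonal to
$F$. The norm of this sum is at most
$\sum_i|\xi_i|\operatorname{dist}(w_{i,0},F)$, which gives \eqref{eq:obstruction}.
\end{proof}

\begin{corollary}[Threshold for convex probes]
\label{cor:threshold}
Suppose the intact probes are linearly independent, and let $k\geq1$. Every table
\[
 g_{i,0}>\gamma_{i,1}>\cdots>\gamma_{i,k}>0,\qquad 1\leq i\leq m,
\]
is realized exactly by some metric if and only if $m+k\leq d$ and
\begin{equation}
 \inf_{G\succ0}\,\max_i\,g_{i,1}(G)=0 .
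 \label{eq:onestep}
\end{equation}
\end{corollary}
\begin{proof}
For sufficiency, choose $G^\circ$ with $g^\circ_{i,1}<\gamma_{i,k}$ for all $i$ and
apply Theorem~\ref{thm:insert} with $L_i=1$. Condition \eqref{eq:onestep} is
necessary because the $\gamma_{i,1}$ can be arbitrarily small. If $k\geq d$, all
scores $g_{i,k}$ vanish. If $d-m<k<d$, the left side of \eqref{eq:obstruction} is
positive, so the inequality fails when every $\gamma_{i,k}$ is close to $g_{i,0}$.
\end{proof}

Condition \eqref{eq:onestep} involves only the first step. It holds in three
standard cases.
\begin{itemize}
\item \emph{Any single task.} Let $-c$ be a subgradient of $f$ at zero. Then
$c^\top w_0\geq g_0>0$, so some metric has $Gw_0=c$, and $f\geq0$ on $c^\perp$.
\item \emph{Least squares or ridge on common features.} Here
$f_i(w)=w^\top Hw-2c_i^\top w$ with a common $H$, and $G=H$ works.
\item \emph{Gaussian features and labels of sufficient dimension one,} with any
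unpenalized convex losses. Whiten $X$ and let $Y_i$ depend on $X$ only through
$Xb_i$, with $\|b_i\|=1$. Jensen's inequality gives
$f_i(w)\geq f_i(b_ib_i^\top w)$, as in \cite{liduan}. So $w_{i,0}$ is parallel to
$b_i$, and $G=I$ works.
\end{itemize}
It can fail in general, which is why Theorem~\ref{thm:insert} uses reference runs.
For $i=1,2$, let $f_i(w)=(w-e_i)^\top H_i(w-e_i)-1$, with standard basis vectors
$e_i$. Let $H_i$ be the identity except that its $(1,2)$ and $(2,1)$ entries equal
$(-1)^i/2$. Then $g_{i,1}=1-G_{ii}^2/(e_i^\top GH_i^{-1}Ge_i)$. This is at least
$1/4$ for $i=1$ when $G_{12}\geq0$, and for $i=2$ when $G_{12}\leq0$.

\section{Least-Squares Probes}

\subsection{Complete Curves}

Let $X$ have nonsingular covariance, and let $Y_1,\ldots,Y_m$ be square-integrable
scalar labels with nonzero cross-covariance with $X$. Since we range over all
invertible maps, we may center and whiten $X$. Then
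\[
 f_i(w)=\|w\|^2-2b_i^\top w,\qquad b_i=\Cov(X,Y_i)=w_{i,0},
\]
and the score is the explained variance. Let $\Gamma$ be the correlation matrix of
the intact predictions $Xb_i$, that is, the Gram matrix of the vectors
$b_i/\|b_i\|$. The following formula is the minimization property that defines
MINRES \cite{minres}.

\begin{proposition}[Polynomial formula]
\label{prop:krylov}
For $f(w)=\|w\|^2-2b^\top w$, the probe $w_j$ lies in $\Span(b,Gb,\ldots,G^jb)$, and
\[
 g_j=\min\{\|\psi(G)b\|^2:\psi\text{ a polynomial},\ \deg\psi\leq j,\ \psi(0)=1\}.
\]
\end{proposition}
\begin{proof}
The probe $w_j$ is the orthogonal projection of $b$ onto $V_j$, its score is
$\|w_j\|^2$, and $V_j^\perp=G\Span(w_0,\ldots,w_{j-1})$. Suppose inductively that
$w_0,\ldots,w_{j-1}$ are nonzero and lie in
$\mathcal K=\Span(b,\ldots,G^{j-1}b)$. They are independent, so they span
$\mathcal K$. Thus $w_j$ is the shortest vector of $b+G\mathcal K$, which proves
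both assertions. After the first zero probe, both sides of the formula stay zero.
\end{proof}

A \emph{curve of length $n+1$} for concept $i$ is a sequence
$g_{i,0}=\gamma_0>\cdots>\gamma_n>0$ followed by zeros. Its length is the erasure
count under stopping at zero cross-covariance.

\begin{theorem}[Joint realization of complete curves]
\label{thm:ls}
For $k\geq1$, the following are equivalent.
\begin{enumerate}
\item For every assignment of a curve of length at most $k+1$ to each concept,
there is an invertible $A$ such that Euclidean erasure of $XA$ produces all $m$
curves exactly.
\item The vectors $b_1,\ldots,b_m$ are linearly independent and $m+k\leq d$.
\end{enumerate}
Moreover, let $\sigma_1\geq\sigma_2\geq\cdots$ be the eigenvalues of $\Gamma$,
padded with zeros. For any $m$ and any $1\leq k<d$,
\begin{equation}
 \sup_{G\succ0}\ \sum_{i=1}^m\frac{g_{i,k}(G)}{g_{i,0}}=\sigma_1+\cdots+\sigma_{d-k}.
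 \label{eq:budget}
\end{equation}
\end{theorem}
\begin{proof}
Assume (2). Under $G^\circ=I$, every $g^\circ_{i,1}$ is zero.
Theorem~\ref{thm:insert} with $L_i=1$ therefore realizes the $n_i$ prescribed
positive scores of concept $i$ after the intact one. The $a_l$ are orthogonal
eigenvectors of the resulting metric, which is the identity on their orthogonal
complement. At most $n_i$ of them have nonzero inner product with $b_i$. So $b_i$
is a sum of at most $n_i+1$ eigenvectors, and Proposition~\ref{prop:krylov} gives
$g_{i,n_i+1}=0$. This proves (1).

Assume (1), and suppose after reindexing that $b_1=\sum_{i>1}\xi_ib_i$. Let $c>0$
be the smallest squared norm of a nonzero sum $\sum_{i\in J}\xi_ib_i$ with
$J\subseteq\{2,\ldots,m\}$. Assign curves of length one to all $i>1$. By
Proposition~\ref{prop:krylov}, each of these $b_i$ is then an eigenvector of $G$.
The component of $b_1$ in any eigenspace is thus one of the sums above. Let
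$\lambda$ be the largest eigenvalue for which this component is nonzero. The
polynomial $1-x/\lambda$ gives $g_{1,1}\leq g_{1,0}-c$. Hence the value
$g_{1,1}=g_{1,0}-c/2$ cannot be assigned, a contradiction. So the $b_i$ are
independent, and Corollary~\ref{cor:threshold} gives $m+k\leq d$.

For \eqref{eq:budget}, normalize $\|b_i\|=1$. By Ky Fan's principle, the right side
is the maximum of $\sum_i\|\Pi_Fb_i\|^2$ over orthogonal projections $\Pi_F$ of
rank $d-k$. Given $G$, take $\psi(x)=\prod_l(1-x/\lambda_l)$ over its $k$ largest
eigenvalues. Since $|\psi|\leq1$ on the remaining eigenvalues,
$g_{i,k}\leq\|\Pi_Fb_i\|^2$ with $F$ as in Theorem~\ref{thm:obstruction}. This
gives the upper bound.

Conversely, take orthonormal $u_1,\ldots,u_k$ with every $u_l^\top b_i$ nonzero,
and let $F$ be their orthogonal complement. Such $F$ are dense. Let $G$ have
eigenvalue $lt$ on $u_l$ and eigenvalue one on $F$. The optimal polynomial for
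concept $i$ satisfies $\|\psi(G)b_i\|\leq1$, so its values at $0,t,\ldots,kt$ are
bounded independently of $t$. The polynomial $x\mapsto\psi(tx)$ therefore has
bounded coefficients, and $\psi(1)\to1$ as $t\to\infty$. Thus
$\liminf g_{i,k}\geq\|\Pi_Fb_i\|^2$, which gives the lower bound.
\end{proof}

For independent concepts, the right side of \eqref{eq:budget} equals $m$ through
step $d-m$ and is smaller afterward. Even this constraint depends only on the
correlations between the intact predictions.

For a vector label, full-QR erasure \cite{jin} fits a coefficient block by least
squares and removes its whole column space. Thus $V_{j+1}$ consists of the vectors
of $V_j$ that are $G$-orthogonal to every column. The score is the total explained
variance.

\begin{corollary}[Full-QR removal]
\label{cor:qr}
Suppose the matrices $\Cov(X,Y_i)$ have ranks $r_i\geq1$ and linearly independent
column spaces. Let $r=\max_ir_i$. If $\sum_ir_i+rk\leq d$, then every assignment of
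curves of length at most $k+1$ is realized by one metric.
\end{corollary}
\begin{proof}
An orthogonal change of each label's output coordinates affects neither scores nor
removed spaces. We may therefore assume that $\Cov(X,Y_i)$ has orthogonal nonzero
columns $b_{i,1},\ldots,b_{i,r_i}$ and that its other columns vanish. Assign to
$b_{i,c}$ the curve of concept $i$, rescaled to start at $\|b_{i,c}\|^2$.

For $c=1,\ldots,r$, apply the construction of Theorem~\ref{thm:ls} to the scalar
tasks given by all the columns and all the vectors $a_l$ produced in earlier
rounds. These vectors are independent, and there are at most $d-k$ of them. Give
the columns $b_{i,c}$ their assigned curves, and give every other task length one.
The result is a metric $I+P_c$ in which $P_c\succeq0$ annihilates the other columns
and the ranges of $P_1,\ldots,P_{c-1}$.

Put $G=I+\sum_cP_c$. For fixed $i$, the spaces
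$\Span(b_{i,c})+\operatorname{range}(P_c)$, $c\leq r_i$, are mutually orthogonal
and $G$-invariant, and $G$ acts on the $c$th as $I+P_c$. The scalar run of
$b_{i,c}$ has all its probes and constraint normals in the $c$th space. By
induction, the nonzero columns of each block probe are the scalar probes. Their
scores add up to the prescribed curve.
\end{proof}

\subsection{Arbitrary Counts Need Only Linear Distortion}

The proof of Theorem~\ref{thm:insert} uses widely separated scales. If only the
counts are prescribed, moderate anisotropy is enough. For a threshold
$\theta_i\in(0,1/2]$, define
\[
 K_i=\min\{j:g_{i,j}\leq\theta_ig_{i,0}\}.
\]
Recall that $X$ is whitened, so $\Cov(XA)$ has condition number $\cond(A)^2$.

\begin{theorem}[Distortion of optimal order]
\label{thm:distortion}
Let $\sigma>0$ be the smallest eigenvalue of $\Gamma$, and let $1\leq k\leq d-m$.
Every count vector $(K_1,\ldots,K_m)\in\{1,\ldots,k+1\}^m$ is produced by some $A$
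with
\[
 \cond(A)\leq4k\left(\frac{d}{\sigma\,(d-m-k+1)}\right)^{1/4}.
\]
Conversely, $K_i=k+1$ requires $\cond(A)>4k/\log(4/\theta_i)$.
\end{theorem}
\begin{proof}
Normalize $\|b_i\|=1$ and let $B=[b_1,\ldots,b_m]$, so that $B^\top B=\Gamma$. Put
\[
 q=d-m-k,\qquad s=\frac{\sigma(q+1)}{8d}\leq\frac18,\qquad M=\frac5{\sqrt s},\qquad
 h_l=1+\Bigl\lfloor\frac q{2l^2}\Bigr\rfloor\quad(1\leq l\leq k).
\]
Then $h=\sum_lh_l\leq d-m$ and $l^2h_l\geq(q+1)/2$. Each concept receives one
parameter $s_i\in[0,s]$.

Let $S$ be an $h\times m$ submatrix of a Sylvester--Hadamard matrix whose order
lies between $d$ and $2d$. Its entries are $\pm1$, and its operator norm satisfies
$\|S\|^2\leq2d$. Divide the rows into groups of sizes $h_1,\ldots,h_k$, and for a
row $a$ in group $l$ set
\[
 C_{ai}=S_{ai}\sqrt{s_i/(l^2h_l)} .
\]
Then $\|C\|^2\leq2d\cdot s\cdot2/(q+1)\leq\sigma$. Let $N$ have $h$ orthonormal
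columns orthogonal to those of $B$, and define
\[
 U=B\Gamma^{-1}C^\top+N\bigl(I-C\Gamma^{-1}C^\top\bigr)^{1/2}.
\]
We have $U^\top U=I$ and $U^\top B=C$. Let $G$ have eigenvalue $Ml^2$ on the
columns of $U$ in group $l$, and eigenvalue one on their common orthogonal
complement. Then $A=G^{-1/2}$ has condition number $k\sqrt M$, which is within the
stated bound because $\sqrt5\cdot8^{1/4}<4$.

The component of $b_i$ with eigenvalue $Ml^2$ has squared norm $s_i/l^2$, and the
rest of $b_i$ has eigenvalue one. By Propositions~\ref{prop:krylov}
and~\ref{prop:cont}, the curve of concept $i$ depends only on $s_i$, and does so
continuously. Always $g_{i,k+1}=0$. At $s_i=0$ we have $g_{i,1}=0$.

We show that $g_{i,k}>1/2$ at $s_i=s$. Let $\ell_0,\ldots,\ell_k$ be the Lagrange
polynomials for the nodes $0,M,4M,\ldots,k^2M$, and write $\zeta=\pi^2/6$. Then
$\ell_0(1)\geq1-\zeta/M>0.88$, and for $l\geq1$,
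\[
 |\ell_l(1)|\leq\frac1{Ml^2}\prod_{\substack{1\leq j\leq k\\ j\neq l}}\frac{j^2}{|j^2-l^2|}
 =\frac1{Ml^2}\cdot\frac{2\,(k!)^2}{(k-l)!\,(k+l)!}\leq\frac2{Ml^2}.
\]
If $\deg\psi\leq k$ and $\psi(0)=1$, then
$\ell_0(1)=\psi(1)-\sum_{l\geq1}\ell_l(1)\psi(Ml^2)$. Cauchy--Schwarz gives
\[
 0.88^2<\|\psi(G)b_i\|^2\left(\frac1{1-\zeta s}+\frac{4\zeta}{M^2s}\right)
 \leq1.53\,\|\psi(G)b_i\|^2 .
\]
So $g_{i,k}>1/2$, and $s_i=s$ gives $K_i=k+1$. For $1\leq K\leq k$, the
intermediate value theorem gives an $s_i$ with $g_{i,K}=\theta_i$. Scores decrease
strictly, so then $K_i=K$. These choices can be made separately for each $i$.

For the converse, let $\kappa=\cond(A)$, so that $\cond(G)=\kappa^2$. Using the
rescaled Chebyshev polynomial in Proposition~\ref{prop:krylov} gives the classical
estimate
\[
 g_{i,k}\leq4\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^{2k}\leq4e^{-4k/\kappa}.
\]
If $K_i=k+1$, the left side exceeds $\theta_i$.
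\end{proof}

For example, take $d=1024$ and any 100 concepts with $\sigma\geq0.1$. Each of the
$51^{100}$ assignments of counts from 1 to 51 occurs in coordinates whose
covariance has condition number below $1.4\times10^5$. The covariance condition
numbers that Jin et al.\ report for their frozen visual features are
$9.1\times10^4$ and $3.1\times10^5$.

\section{Consequences for Reported Counts}

\subsection{Curves Do Not Constrain Concept Dimension}

Under condition (2) of Theorem~\ref{thm:ls}, the set of attainable $k$-step tables
depends on the data only through the intact scores. Two problems with the same
intact scores admit exactly the same tables, whatever their generating dimensions,
sufficient dimensions, or guarding ranks. Without an assumption on the
coordinates, no observed table can exclude either problem. The same is then true
of any summary of the table, including a ratio of counts, an area under a curve, or
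a ranking of concepts.

\subsection{Held-Out Stopping Times Can Be Delayed Separately}

Practical stopping rules use a statistic such as held-out AUROC. To cover them, let
task $i$ accept a probe when it belongs to an arbitrary fixed set
$\mathcal A_i\subseteq\R^d$. The count is the index of the first rejected probe.

\begin{corollary}[Arbitrary delays]
\label{cor:delay}
Consider any tasks with finite reference counts $K_i^\circ\geq1$. Suppose the
probes $w^\circ_{i,j}$ with $j\leq K_i^\circ$ are linearly independent and that
none lies on the boundary of its set $\mathcal A_i$. For any integers
\[
 0\leq n_i\leq d-\sum_{i'}(K_{i'}^\circ+1),
\]
one metric gives every task $i$ the count $K_i^\circ+n_i$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:insert} with $L_i=K_i^\circ+1$. Insert $n_i$ values $\gamma$
in gap zero, so close to $g_{i,0}$ that the closed ball of radius
$\delta_i(\gamma)$ about $w_{i,0}$ lies in $\mathcal A_i$. The inserted probes are
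then accepted. For small $\eta$, property (b) preserves the decisions on all the
other probes.
\end{proof}

The hypotheses can be checked from the original runs, and condition
\eqref{eq:onestep} is not needed. If they hold for two tasks with counts 20 and 45
in dimension 1024, every pair of counts between 45 and 977 occurs for the same
data, losses, and validation sets. The tasks may also be one concept at different
layers. A trend in depth can then be reversed by one map shared by those layers.

\subsection{The Coordinates Are Compatible with Common Pipelines}

\paragraph{Isotropic ridge.}
Suppose an analyst adds a fixed penalty $\lambda\|A^{-1}w\|^2=\lambda w^\top Gw$ to
each task in the new coordinates. Conclusions (a)--(c) of
Theorem~\ref{thm:insert} can still be attained by the penalized runs. Before the
last step of the proof, replace $G_k(x)$ by $\rho G_k(x)$. This leaves the
orthogonality relation in \eqref{eq:run} unchanged, and the added penalty tends to
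zero uniformly on $Q$ as $\rho\to0$. By Proposition~\ref{prop:cont} the error
bounds persist for small $\rho$, so the fixed-point argument applies.

\paragraph{Standardization.}
Multiplying $A$ on the right by an orthogonal matrix, or by a nonzero scalar, does
not change the run \eqref{eq:run}. Every covariance matrix is orthogonally similar
to one with constant diagonal. For tasks on common features we may therefore take
every coordinate of $XA$ to have unit variance, so that standardization has no
effect.

\paragraph{Equivalent networks.}
In a pre-normalized RMSNorm transformer with untied embeddings, the residual stream
can be rotated by any orthogonal $O$ without changing the network function
\cite{slicegpt}. An invertible normalization gain $D_0$ can also be replaced by any
positive diagonal $D$, with compensation in the linear maps that read it. Features
taken after this normalization change by $A=D_0^{-1}OD$. By the spectral theorem,
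$AA^\top=D_0^{-1}OD^2O^\top D_0^{-1}$ ranges over all positive-definite matrices.
For such features, every table constructed above is the native-basis table of a
network with the same architecture and the same input--output function.

\section{Limitations}

The results concern exactly optimized linear probes with cumulative removal. They
do not cover early-stopped Adam, products of sequential projectors, or a
transported penalty charged to the coefficient before residualization. In
particular, they do not reproduce the finite protocol of \cite{joseph}, and they do
not address its steering evidence. The ridge and standardization arguments both use
the scale of $A$, so they cannot in general be combined.

The sharp threshold is proved for scalar targets. The dimension condition in
Corollary~\ref{cor:qr} is only sufficient. The distortion bound concerns
least-squares counts, and we give no such bound for complete curves or general
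losses. When the concepts are linearly dependent, Theorem~\ref{thm:ls} shows that
constraints exist but does not list them all. Finally, these are statements about
which coordinates exist. Training may favor coordinates in which counts are
informative, but that would be a property of training and would need its own
evidence.

\section{Conclusion}

Sharing a coordinate system does not make erasure counts intrinsically comparable.
For $m$ independent concepts and least-squares probes, one change of coordinates
can set the first $d-m$ post-erasure scores of every concept, and this number is
exact. For general convex probes it can delay each run by a separately chosen
number of steps. Arbitrary least-squares counts already occur at levels of
anisotropy seen in real encoders. An argument from erasure curves that one concept
is more distributed than another therefore needs an independent justification of
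the metric.

\begin{thebibliography}{99}
\small

\bibitem{slicegpt}
S.~Ashkboos, M.~L. Croci, M.~Gennari do Nascimento, T.~Hoefler, and J.~Hensman.
SliceGPT: Compress large language models by deleting rows and columns.
\emph{ICLR}, 2024.

\bibitem{leace}
N.~Belrose, D.~Schneider-Joseph, S.~Ravfogel, R.~Cotterell, E.~Raff, and S.~Biderman.
LEACE: Perfect linear concept erasure in closed form. \emph{NeurIPS}, 2023.

\bibitem{dinh}
L.~Dinh, R.~Pascanu, S.~Bengio, and Y.~Bengio.
Sharp minima can generalize for deep nets. \emph{ICML}, 2017.

\bibitem{gps}
A.~Greenbaum, V.~Pt\'ak, and Z.~Strako\v{s}.
Any nonincreasing convergence curve is possible for GMRES.
\emph{SIAM J. Matrix Anal. Appl.}, 17:465--469, 1996.

\bibitem{mp}
P.~Haghighatkhah, A.~Fokkens, P.~Sommerauer, B.~Speckmann, and K.~Verbeek.
Better hit the nail on the head than beat around the bush: Removing protected
attributes with a single projection. \emph{EMNLP}, 2022.

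\bibitem{hs}
M.~R. Hestenes and E.~Stiefel.
Methods of conjugate gradients for solving linear systems.
\emph{J. Res. Nat. Bur. Standards}, 49:409--436, 1952.

\bibitem{jin}
T.~Jin, S.~Dong, H.~Li, and C.-H. Chou.
Iterative erasure count is not an affine-invariant concept dimension.
arXiv:2608.10566, 2026. Also titled \emph{Iterative erasure counts depend on the
choice of coordinates}.

\bibitem{joseph}
S.~Joseph, Q.~Garrido, R.~Balestriero, M.~Kowal, T.~Fel, S.~Bakhtiari, B.~Richards,
and M.~Rabbat. Interpreting physics in video world models. arXiv:2602.07050, 2026.

\bibitem{karasan}
A.~Karasan. Representation measurements under function-preserving
reparameterizations. arXiv:2608.27020, 2026.

\bibitem{block}
M.~Kub\'inov\'a and K.~M. Soodhalter.
Admissible and attainable convergence behavior of block Arnoldi and GMRES.
\emph{SIAM J. Matrix Anal. Appl.}, 41, 2020.

\bibitem{liduan}
K.-C. Li and N.~Duan. Regression analysis under link violation.
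\emph{Ann. Statist.}, 17:1009--1052, 1989.

\bibitem{matalon}
P.~Matalon and N.~Spillane.
Any nonincreasing convergence curves are simultaneously possible for GMRES and
weighted GMRES, as well as for left and right preconditioned GMRES.
arXiv:2506.17193, 2025.

\bibitem{meurant}
G.~Meurant. On prescribing the convergence behavior of the conjugate gradient
algorithm. \emph{Numer. Algorithms}, 84, 2020.

\bibitem{minres}
C.~C. Paige and M.~A. Saunders.
Solution of sparse indefinite systems of linear equations.
\emph{SIAM J. Numer. Anal.}, 12:617--629, 1975.

\bibitem{inlp}
S.~Ravfogel, Y.~Elazar, H.~Gonen, M.~Twiton, and Y.~Goldberg.
Null it out: Guarding protected attributes by iterative nullspace projection.
\emph{ACL}, 2020.

\bibitem{rlace}
S.~Ravfogel, M.~Twiton, Y.~Goldberg, and R.~Cotterell.
Linear adversarial concept erasure. \emph{ICML}, 2022.

\bibitem{roeder}
G.~Roeder, L.~Metz, and D.~P. Kingma.
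On linear identifiability of learned representations. \emph{ICML}, 2021.

\end{thebibliography}

\end{document}
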